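# Asymptotic Acceleration without Convexity for Maximum Eigenvalue and Tame Semi-Infinite Min-Max Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polak's implementable algorithm minimizes $\max_{y\in Y}\phi(x,y)$ to accuracy $\epsilon$ with $O((M/m)\log(1/\epsilon))$ direction-finding subproblems, provided that every $\phi(\cdot,y)$ is $m$-strongly convex and has an $M$-Lipschitz gradient. We keep the Lipschitz assumption, drop convexity, and build a randomized algorithm from subproblems of the same kind. All of its accumulation points are stationary. Suppose that one of them is a *tame* local minimizer, near which the cost satisfies quadratic growth or the Polyak–Łojasiewicz inequality with constant $m$. Then, almost surely, the iterates converge to it, and $O(\sqrt{1+M/m}\,\log(1/\epsilon))$ subproblems suffice for all sufficiently small $\epsilon$. The algorithm does not use $m$. Tameness is automatic for the maximum eigenvalue of a $C^2$ matrix function, for analytic problems with a compact semialgebraic index set, and for convex problems. Neither nondegeneracy nor strict complementarity is required, and under the Polyak–Łojasiewicz inequality the minimizers may form a singular set.

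**Keywords:** maximum eigenvalue cost, min-max algorithms, acceleration, Polyak–Łojasiewicz inequality.

## 1 Introduction

Disturbance rejection in feedback design and the placement of interpolation points on a sphere both lead to minimizing the largest eigenvalue of a symmetric matrix $Q(x)$; see [15]. These are semi-infinite problems

$$\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)=\max_{y\in Y}\phi(x,y), \tag{1}$$

with

$$\phi(x,y)=\langle y,Q(x)y\rangle,\qquad Y=\{y:\|y\|=1\}. \tag{2}$$

In both applications $\psi$ is, in general, neither smooth nor convex.

Polak [15] made the Pshenichnyi–Pironneau–Polak algorithm for (1) implementable by solving its subproblems approximately with the Frank–Wolfe method. His rate theorem assumes that $mI\preceq\phi_{xx}\preceq MI$ with $m>0$. It shows that each iteration multiplies the cost error by at most $1-\alpha\beta m/((1+\gamma)M)$, where $\alpha,\beta,\gamma\in(0,1)$ are parameters.

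Other results improve either the rate or the hypothesis. When the functions $\phi(\cdot,y)$ are strongly convex, Nesterov's minimax method [14, Section 2.3] replaces $M/m$ by $\sqrt{M/m}$; see also [22]. Without convexity, proximal and prox-linear methods converge linearly under error bounds or Łojasiewicz-type inequalities [2], [6], but at unaccelerated rates. The inertial method of [7] gains speed in the presence of convexity. Linear rates specific to eigenvalue problems are known for the spectral bundle method with affine $Q$ and strict complementarity [3], and for a Frank–Wolfe method on convex problems over the spectrahedron with quadratic growth and solutions of constant rank [9]. The classical fast local methods [13] use second derivatives and nondegeneracy.

We are aware of two routes to accelerated linear rates for nonconvex *smooth* costs. One assumes star-convexity or a relaxation of it [10], [20]. The other assumes the Polyak–Łojasiewicz inequality and uses second derivatives of the cost [12]. In that setting the minimizers necessarily form a manifold [17]. Neither route applies directly to (1).

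In this paper we obtain acceleration under either of the following conditions, imposed only for $x$ near a local minimizer $\hat x$:

$$\psi(x)-\psi(\hat x)\ge\frac m2\|x-\hat x\|^2, \tag{3}$$

$$\operatorname{dist}(0,\partial\psi(x))^2\ge 2m\,[\psi(x)-\psi(\hat x)]. \tag{4}$$

We also need $M$-Lipschitz gradients and a tameness property of $\hat x$, which always holds in case (2) with $Q\in C^2$. Theorem 3 shows that, almost surely, a run of our algorithm that accumulates at such a point needs $O(\sqrt{1+M/m}\,\log(1/\epsilon))$ subproblems as $\epsilon\to0$. To our knowledge, no accelerated rate was known for (1) or (2) under these hypotheses.

The bound is asymptotic, and its absolute constant is large. It is consistent with the worst-case lower bound $\Omega((M/m)\log(1/\epsilon))$ for smooth functions satisfying (4) [21], because the hard function there depends on $\epsilon$.

Several ingredients are borrowed. The random coupling in our accelerated step is a discrete form of the continuized method of [8], which was applied to star-convex-type costs in [20]. The unbiased estimate of the gradient of a Moreau envelope follows [18], [1]. Lemma 3 is closely related to second-order results in [16], [5]. The main new argument concerns minimizers that are not isolated. There we compare the iterates with their own limit, and use random runs of unaccelerated steps to show that acceleration succeeds often enough.

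## 2 An Implementable Accelerated Algorithm for Semi-Infinite Min-Max Problems

The following hypothesis is in force throughout.

**Assumption 1.** *The set $Y$ is compact, and $\phi$ and $\nabla_x\phi$ are continuous on $\mathbb R^n\times Y$. For a known $M>0$ and every $y\in Y$, the map $\nabla_x\phi(\cdot,y)$ is $M$-Lipschitz on $\mathbb R^n$.*

We write $\partial\psi(x)=\operatorname{conv}\{\nabla_x\phi(x,y):\phi(x,y)=\psi(x)\}$, and call $x$ *stationary* if $0\in\partial\psi(x)$. The convex model

$$\tilde\psi(u;v)=\max_{y\in Y}\{\phi(u,y)+\langle\nabla_x\phi(u,y),v-u\rangle\} \tag{5}$$

satisfies

$$|\tilde\psi(u;v)-\psi(v)|\le\frac M2\|v-u\|^2. \tag{6}$$

Set $\delta=50M$. The analysis uses the Moreau envelope

$$\Psi(c)=\min_{v}\Big\{\psi(v)+\frac\delta2\|v-c\|^2\Big\}\le\psi(c), \tag{7}$$

whose minimizer we denote by $p(c)$. The next statement is the standard theory of proximal maps, applied to the convex function $\psi+\frac M2\|\cdot\|^2$.

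**Theorem 1** [19]. *The function minimized in (7) is $(\delta-M)$-strongly convex, and $p$ is $2$-Lipschitz. The envelope is differentiable, with*
$$\nabla\Psi(c)=\delta(c-p(c))\in\partial\psi(p(c)),$$
*so $\nabla\Psi$ is $3\delta$-Lipschitz. A point $c$ is stationary if and only if $p(c)=c$.*

Given $c$, we approximate $p(c)$ by a sequence $u_0=c,u_1,u_2,\dots$ With

$$F_j(v)=\tilde\psi(u_j;v)+\frac\delta2\|v-c\|^2, \tag{8}$$

the point $u_{j+1}$ is required to satisfy

$$F_j(u_{j+1})\le\min_vF_j(v)+\frac M2\,9^{-j}\|u_1-c\|^2. \tag{9}$$

For $j=0$ this is a relative accuracy test. The points are selected by a fixed measurable rule, with $u_j=c$ for all $j$ if $c$ is stationary.

We call the computation of one $u_{j+1}$ a *subproblem*. It is the direction-finding problem of [15] for the functions $\phi(\cdot,y)+\frac\delta2\|\cdot-c\|^2$, with a different stopping test. Section 4 shows how to solve it.

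We write $c^+=u_1$ and call $c\mapsto c^+$ a *plain step*. We also define the random vector

$$\hat g(c)=\delta\sum_{j=0}^{J-1}2^j(u_j-u_{j+1}),\qquad \Pr(J>j)=2^{-j}\quad(j=0,1,\dots). \tag{10}$$

Computing both $c^+$ and $\hat g(c)$ takes $J$ subproblems, and $\mathbb EJ=2$.

**Lemma 1.** *Let $r=\|c-p(c)\|=\|\nabla\Psi(c)\|/\delta$. Then:*

**(a)** *$\|u_j-p(c)\|\le3^{-j}r$ for all $j$. In particular, $\frac23r\le\|c^+-c\|\le\frac43r$.*

**(b)** *$\psi(c^+)\le\Psi(c)-\|\nabla\Psi(c)\|^2/(5\delta)$.*

**(c)** *$\mathbb E\hat g(c)=\nabla\Psi(c)$, and $\|\hat g(c)\|\le4\|\nabla\Psi(c)\|$ for every value of $J$.*

**Proof.** The case $r=0$ is trivial. Otherwise let $F=\psi+\frac\delta2\|\cdot-c\|^2$ and $d_j=\|u_j-p(c)\|$. Apply (6) at $u_{j+1}$, then (9), and then (6) at $p(c)$. Together with the strong convexity of $F$, this gives

$$\frac{49M}2d_{j+1}^2\le F(u_{j+1})-\Psi(c)\le\frac M2\Big(d_j^2+\|u_{j+1}-u_j\|^2+9^{-j}\|u_1-c\|^2\Big). \tag{11}$$

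**(a)** We use $\|u_{j+1}-u_j\|^2\le2d_j^2+2d_{j+1}^2$. For $j=0$, (11) yields $45d_1^2\le5r^2$. For $j\ge1$, induction yields
$$47d_{j+1}^2\le\Big(3+\frac{16}9\Big)9^{-j}r^2,$$
and hence $d_{j+1}^2\le9^{-j-1}r^2$.

**(b)** By (11) with $j=0$ and part (a),
$$\psi(c^+)\le\Psi(c)+\frac M2r^2-24M\|c^+-c\|^2\le\Psi(c)-10Mr^2,$$
and $10Mr^2=\|\nabla\Psi(c)\|^2/(5\delta)$.

**(c)** By (a), $\sum_j2^j\|u_j-u_{j+1}\|\le\frac43r\sum_j(2/3)^j=4r$. Taking expectations term by term gives $\delta\sum_j(u_j-u_{j+1})=\delta(c-p(c))$. □

All random draws below are independent.

**Accelerated Sweep** (computes a random point $S_T(x)$)

**Data.** $x\in\mathbb R^n$ and an integer $T\ge1$.

**Step 0.** *Set $w_0=z_0=x$.*

**Step 1.** *For $k=0,\dots,T-1$, draw $s_k\in[0,1]$ with $\Pr(s_k\le t)=t^{k/2}$ (take $s_0=0$), and set*

$$c_k=z_k+s_k(w_k-z_k),\qquad w_{k+1}=c_k^+,\qquad z_{k+1}=z_k-\frac{k+1}{80\delta}\,\hat g(c_k). \tag{12}$$

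**Step 2.** *If $\psi(w_T)\le\psi(w_1)$ and $\|w_T-x\|^2\le\|w_1-x\|$, return $w_T$. Otherwise return $w_1=x^+$.*

The main algorithm mixes sweeps with runs of plain steps. The runs also determine the sweep length.

**Algorithm 1**

**Data.** $x_0\in\mathbb R^n$.

**Step 0.** *Set $i=0$ and $T=1$.*

**Step 1.** *If $i$ is a power of $2$, reset $T=1$. Set $T_i=T$. Draw an integer $\ell_i\ge0$ with $\Pr(\ell_i\ge j)=(j+1)^{-2}$.*

**Step 2.** *If $\ell_i=0$, set $x_{i+1}=S_{T_i}(x_i)$.*

**Step 3.** *If $\ell_i\ge1$, obtain $x_{i+1}$ from $x_i$ by $\ell_i$ plain steps. Compute*

$$\tau_i=\|x_{i+1}-x_i\|\sqrt{\frac M{\psi(x_i)-\psi(x_{i+1})}}, \tag{13}$$

*with $\tau_i=0$ if $x_{i+1}=x_i$, and replace $T$ by $\max\{T,\lceil130(1+\tau_i)\rceil\}$.*

**Step 4.** *Increase $i$ by one and return to* **Step 1**.

By a *move* we mean either a whole sweep in Step 2 or a single plain step in Step 3.

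**Lemma 2.** **(a)** *Every move $v\mapsto v'$ satisfies*

$$\Psi(v')\le\psi(v')\le\Psi(v)-\frac1{5\delta}\|\nabla\Psi(v)\|^2\le\psi(v). \tag{14}$$

**(b)** *All points $w_k,z_k,c_k$ of a sweep from $x$ lie within distance $K_T\|\nabla\Psi(x)\|/\delta$ of $x$, where $K_T=(1+6T)^T$.*

**Proof.** Part (a) follows from Lemma 1(b), because $\psi(v')\le\psi(v^+)$.

For (b), let $r=\|\nabla\Psi(x)\|/\delta$ and $D_k=\max\{\|w_k-x\|,\|z_k-x\|\}$. Then $\|c_k-x\|\le D_k$, so $\|\nabla\Psi(c_k)\|/\delta\le r+3D_k$. Lemma 1(a),(c) gives $D_{k+1}\le D_k+2T(r+3D_k)$. Since $D_0=0$, we get $D_k+r/3\le(1+6T)^kr/3$. □

**Theorem 2.** *For every outcome of the random draws, every accumulation point of the sequence $\{x_i\}$ generated by Algorithm 1 is stationary.*

**Proof.** By (14), $\Psi(x_i)$ is nonincreasing, so it converges if an accumulation point exists. Then (14) gives $\nabla\Psi(x_i)\to0$, and Theorem 1 applies. □

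## 3 Rate of Convergence of Algorithm 1

We use three standard facts about functions definable in an o-minimal structure on the real field [4]. First, semialgebraic functions and restrictions of analytic functions to compact boxes are definable in one such structure. Second, definability is preserved by arithmetic operations, composition, and taking suprema or infima over definable sets. Third, a bounded definable function of $t\in(0,t_0)$ has a limit as $t\downarrow0$.

**Definition 1.** *A local minimizer $\hat x$ of $\psi$ is* tame *if either $\psi$ is convex near $\hat x$, or*
$$\psi(x)=\psi_0(x)+o(\|x-\hat x\|^2)$$
*for some continuous definable function $\psi_0$ on a ball about $\hat x$.*

If $\phi$ is analytic and $Y$ is compact and semialgebraic, we may take $\psi_0=\psi$. Case (2) is treated in Section 4.

We first show that the envelope is almost star-convex about a tame minimizer.

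**Lemma 3.** *If $\hat x$ is a tame local minimizer, then, as $x\to\hat x$,*

$$\langle\nabla\Psi(x),x-\hat x\rangle\ge\Psi(x)-\psi(\hat x)-o(\|x-\hat x\|^2). \tag{15}$$

**Proof.** We may assume that $\hat x=0$ and $\psi(0)=0$. Since $p(0)=0$, we have $\|p(x)\|\le2\|x\|$. Hence $0\le\Psi(x)\le\frac{3\delta}2\|x\|^2$ near $0$.

Suppose that $\psi$ is convex near $0$, and let $g=\nabla\Psi(x)\in\partial\psi(p(x))$. For small $x$,
$$\langle g,x\rangle=\langle g,p(x)\rangle+\|g\|^2/\delta\ge\psi(p(x))+\|g\|^2/\delta\ge\Psi(x).$$

In the other case, fix a unit vector $v$. For small $t>0$,
$$\frac{\Psi(tv)}{t^2}=\min_{\|w\|\le2}\Big\{\frac{\psi(tw)}{t^2}+\frac\delta2\|w-v\|^2\Big\}.$$
Replacing $\psi$ by $\psi_0$ changes the right side by $o(1)$ and makes it a bounded definable function of $t$. Therefore $\Psi(tv)/t^2$ has a limit as $t\downarrow0$.

The functions $v\mapsto\Psi(tv)/t^2$ are $3\delta$-Lipschitz on the unit ball, so the convergence is uniform on the unit sphere. Thus, for each fixed $s\in(0,1)$,
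$$\Psi((1-s)x)=(1-s)^2\Psi(x)+o(\|x\|^2).$$
On the other hand, the Lipschitz continuity of $\nabla\Psi$ gives
$$\Psi((1-s)x)\ge\Psi(x)-s\langle\nabla\Psi(x),x\rangle-\tfrac{3\delta}2s^2\|x\|^2.$$
Combining the two,
$$\langle\nabla\Psi(x),x\rangle\ge(2-s)\Psi(x)-\tfrac{3\delta}2s\|x\|^2-o(\|x\|^2).$$
Since $\Psi(x)\ge0$ and $s$ is arbitrarily small, (15) follows. □

**Lemma 4.** *Let $\hat x$ be a tame local minimizer and fix $T\ge1$. For $x$ sufficiently close to $\hat x$, every outcome of the sweep satisfies $\psi(S_T(x))\ge\psi(\hat x)$. Moreover, as $x\to\hat x$,*

$$\mathbb E\,\psi(S_T(x))-\psi(\hat x)\le\Big(\frac{4000M}{T^2}+o(1)\Big)\|x-\hat x\|^2. \tag{16}$$

**Proof.** Assume that $\psi(\hat x)=0$. By Lemma 2(b), all points $w_k,z_k,c_k$ are within $(1+3K_T)\|x-\hat x\|$ of $\hat x$. This proves the first claim. By Lemma 3, it also gives a nonrandom $\eta=o(\|x-\hat x\|^2)$ such that $g_k=\nabla\Psi(c_k)$ satisfies

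$$\langle g_k,c_k-\hat x\rangle\ge\Psi(c_k)-\eta\qquad\text{for all }k. \tag{17}$$

With $r=\|\nabla\Psi(x)\|/\delta$, we have $\|w_T-x\|\le K_Tr$ and $\|w_1-x\|\ge\frac23r$. The distance test in Step 2 of the sweep is therefore passed when $x$ is near $\hat x$, and then $\psi(S_T(x))\le\psi(w_T)$.

Put
$$a_k=\frac{k+1}{80\delta},\qquad A_k=\frac{k(k+1)}{160\delta}.$$
Then $A_{k+1}=A_k+a_k$, $A_k/a_k=k/2$, and $8a_k^2\le A_{k+1}/(5\delta)$. Let $\mathbb E_k$ denote expectation given $w_k$ and $z_k$.

For $k\ge1$, let $\nu=k/2$ and $H(s)=\Psi(z_k+s(w_k-z_k))$. Integration by parts gives
$$\mathbb E_k[s_kH'(s_k)]=\int_0^1\nu s^\nu H'(s)\,ds=\nu\,[H(1)-\mathbb E_kH(s_k)].$$
In other words,

$$a_k\,\mathbb E_k\langle g_k,c_k-z_k\rangle=A_k\,[\Psi(w_k)-\mathbb E_k\Psi(c_k)]. \tag{18}$$

For $k=0$, both sides of (18) vanish.

We now use Lemma 1(c), then (17) and (18), and finally Lemma 1(b):

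$$\begin{aligned}
\tfrac12\mathbb E_k\|z_{k+1}-\hat x\|^2-\tfrac12\|z_k-\hat x\|^2
&\le\mathbb E_k\big[a_k\langle g_k,c_k-z_k\rangle-a_k\langle g_k,c_k-\hat x\rangle+8a_k^2\|g_k\|^2\big]\\
&\le A_k\Psi(w_k)-A_{k+1}\mathbb E_k\Big[\Psi(c_k)-\frac{\|g_k\|^2}{5\delta}\Big]+a_k\eta\\
&\le A_k\psi(w_k)-A_{k+1}\mathbb E_k\psi(w_{k+1})+a_k\eta.
\end{aligned}$$

Taking expectations and summing gives $A_T\,\mathbb E\psi(w_T)\le\frac12\|x-\hat x\|^2+A_T\eta$. Since $A_T\ge T^2/(8000M)$, this proves (16). □

Under (3), the right side of (16) is controlled by the cost error at $x$. Under (4) it need not be, since $x$ may be much closer to another minimizer than to $\hat x$. Nor can we apply Lemma 4 at the nearest minimizer, because its error term is not uniform in the minimizer. The random runs in Step 3 resolve this difficulty.

**Theorem 3.** *Suppose that Assumption 1 holds. With probability one, the sequence generated by Algorithm 1 has the following property. If it has an accumulation point $\hat x$ that is a tame local minimizer, and if (3) or (4) holds near $\hat x$ with a constant $m>0$, then $x_i\to\hat x$. Moreover, for all sufficiently small $\epsilon>0$, an iterate with $\psi(x_i)-\psi(\hat x)\le\epsilon$ is reached after at most*

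$$C\sqrt{1+\frac Mm}\;\log\frac1\epsilon \tag{19}$$

*subproblems, where $C$ is an absolute constant. One may take $C=20000$.*

**Proof.** **(a) A set of outcomes of probability one.** Each local minimum value of $\psi$ is the infimum of $\psi$ over a ball with rational center and radius. Hence there are only countably many such values.

Fix one of them, $\lambda$, and put $\varepsilon(x)=\psi(x)-\lambda$. Call a pair $(x,T)$ *good* if
$$\Pr\{\varepsilon(S_T(x))\le\varepsilon(x)/2\}\ge1/2.$$
This is a nonrandom property of the pair, and it does not refer to any particular minimizer. Let $b_i$ be the indicator that $(x_i,T_i)$ is not good, and let $I_i$ be the indicator that $\varepsilon(x_{i+1})\le\varepsilon(x_i)/2$.

The variable $b_i$ is determined before $\ell_i$ is drawn. Since $\Pr(\ell_i=0)=3/4$, the conditional expectation of $I_i$ given the past is at least $\frac38(1-b_i)$. By the strong law for bounded martingale differences, almost surely, for every $\lambda$ and every integer $L\ge1$,

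$$\frac1i\sum_{j<i}b_j\Big(\mathbf 1_{\{\ell_j\ge L\}}-\frac1{(L+1)^2}\Big)\to0, \tag{20}$$

$$\liminf_{i\to\infty}\frac1i\sum_{j<i}\Big(I_j-\frac38(1-b_j)\Big)\ge0. \tag{21}$$

Also, almost surely, the averages of the variables $\ell_j$, of the indicators $\mathbf 1_{\{\ell_j=0\}}$, and of the successive draws of $J$ converge to $\pi^2/6-1$, $3/4$ and $2$, respectively.

Fix an outcome with all these properties, let $\hat x$ and $m$ be as in the statement, and take $\lambda=\psi(\hat x)$. The rest of the proof concerns this one outcome. By (14), $\varepsilon$ is nonincreasing and nonnegative along the moves. Write $\varepsilon_i=\varepsilon(x_i)$ and
$$\kappa=1+\frac Mm,\qquad m'=\Big(\frac1m+\frac1\delta\Big)^{-1},\qquad\mu=\frac{m'}3.$$

**(b) An inequality for the envelope.** We claim that, on some ball $B$ centered at $\hat x$,

$$0\le\mu\,[\Psi(x)-\lambda]\le\|\nabla\Psi(x)\|^2. \tag{22}$$

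The first inequality holds because $p(x)$ is near $\hat x$. Under (4), the second follows from $\nabla\Psi(x)\in\partial\psi(p(x))$, since
$$\Psi(x)-\lambda=\varepsilon(p(x))+\frac{\|\nabla\Psi(x)\|^2}{2\delta}\le\frac{\|\nabla\Psi(x)\|^2}{2m'}.$$
Under (3),
$$\Psi(x)-\lambda\ge\frac m2\|p(x)-\hat x\|^2+\frac\delta2\|p(x)-x\|^2\ge\frac{m'}2\|x-\hat x\|^2.$$
Lemma 3 then gives $\|\nabla\Psi(x)\|\,\|x-\hat x\|\ge(1-o(1))[\Psi(x)-\lambda]$. Hence $\|\nabla\Psi(x)\|^2\ge(1-o(1))\frac{m'}2[\Psi(x)-\lambda]$, which proves (22).

**(c) Convergence.** Consider a move $v\mapsto v'$ with $v\in B$. Let $e=\Psi(v)-\lambda\le\varepsilon(v)$ and $g=\nabla\Psi(v)$. By (14), $0\le\varepsilon(v')\le e-\|g\|^2/(5\delta)$. If $g\ne0$, this gives $\sqrt e-\sqrt{\varepsilon(v')}\ge\|g\|^2/(10\delta\sqrt e)$. With (22), we obtain in all cases

$$\varepsilon(v')\le\Big(1-\frac\mu{5\delta}\Big)\varepsilon(v),\qquad
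\frac{\|g\|}\delta\le\frac{10}{\sqrt\mu}\Big(\sqrt{\varepsilon(v)}-\sqrt{\varepsilon(v')}\Big). \tag{23}$$

Since $\|g\|^2\le5\delta\,\varepsilon(v)$, Lemma 1(a) gives $d:=\|v^+-v\|\le3\sqrt{\varepsilon(v)/\delta}$. The distance test in the sweep ensures that $\|v'-v\|\le\max\{d,\sqrt d\}$, whatever the value of $T$.

By the first inequality in (23), a chain of moves beginning at $x_i$, each of which starts in $B$, therefore has total length $O(\varepsilon_i^{1/4})$ as $\varepsilon_i\to0$. Taking $x_i$ close enough to $\hat x$, we see that the later moves never leave $B$ and have finite total length. Hence $x_i\to\hat x$.

**(d) The sweep length is eventually bounded.** For large $i$ with $\ell_i\ge1$, Lemma 1(a) and (23) give
$$\|x_{i+1}-x_i\|\le\frac{40}{3\sqrt\mu}\big(\sqrt{\varepsilon_i}-\sqrt{\varepsilon_{i+1}}\big)\le\frac{40}{3\sqrt\mu}\sqrt{\varepsilon_i-\varepsilon_{i+1}}.$$
Since $M/\mu\le3\kappa$, it follows that $\tau_i\le24\sqrt\kappa$. After the next reset, therefore,

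$$T\le T^*:=\lceil130(1+24\sqrt\kappa)\rceil\le3251\sqrt\kappa. \tag{24}$$

From then on, each move from a point $v$ has length at most $K_{T^*}\|\nabla\Psi(v)\|/\delta$. Summing (23) over all later moves gives, for large $i$,

$$\|x_i-\hat x\|\le10K_{T^*}\sqrt{\varepsilon_i/\mu}. \tag{25}$$

**(e) Almost all pairs are good.** Choose an integer $L\ge1$ such that
$$\frac{10K_{T^*}}{\sqrt\mu}\Big(1-\frac\mu{5\delta}\Big)^{L/2}\le\frac1{\sqrt M}.$$
Suppose that $i$ is large and $\ell_i\ge L$. By (23), and by (25) applied at $i+1$, we have $\|x_{i+1}-\hat x\|\le\sqrt{\varepsilon_i/M}$. By (13), $\|x_{i+1}-x_i\|\le\tau_i\sqrt{\varepsilon_i/M}$. Thus

$$\|x_i-\hat x\|^2\le(1+\tau_i)^2\varepsilon_i/M. \tag{26}$$

Suppose also that iteration $i$ does not increase $T$, so that $T_i\ge130(1+\tau_i)$. Lemma 4 describes the law of a fresh sweep from every point near $\hat x$. We may therefore apply it at the point $x_i$, although no sweep is executed there. Only the finitely many values $T\le T^*$ are involved, and $\tau_i$ is bounded. By (16) and (26), the expected error after such a sweep is at most
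$$\Big(\frac{4000}{130^2}+o(1)\Big)\varepsilon_i\le\frac{\varepsilon_i}4.$$
That error is nonnegative, so Markov's inequality shows that $(x_i,T_i)$ is good.

Consequently, for large $i$, we can have $b_i\mathbf 1_{\{\ell_i\ge L\}}=1$ only when $T$ is increased. This happens at most $T^*$ times between consecutive resets, so
$$\sum_{j<i}b_j\mathbf 1_{\{\ell_j\ge L\}}=O(\log i).$$
Now (20) implies that $\frac1i\sum_{j<i}b_j\to0$.

**(f) The count.** By (21), $\liminf_i\frac1i\sum_{j<i}I_j\ge\frac38$. Since $\varepsilon_i$ is nonincreasing,
$$\varepsilon_i\le2^{-(3/8-o(1))\,i}.$$
By (24) and the averages in part (a), the first $i$ iterations use at most $(\frac32T^*+1+o(1))\,i$ subproblems. Finally,
$$\frac{\frac32T^*+1}{\frac38\log2}<6T^*<20000\sqrt\kappa,$$
which proves (19). □

**Remark 1.** If $mI\preceq\phi_{xx}\preceq MI$ everywhere, then $\psi$ is strongly convex, so its minimizer is tame and satisfies (3). The iterates are bounded, and by Theorem 2 they accumulate at that minimizer. Thus Theorem 3 covers the strongly convex setting of [15]. The order $M/m$ cannot be improved for the algorithm of [15], even asymptotically: for a single quadratic, with exact directions and parameter $\delta=M$, it is gradient descent with step $1/M$.

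**Remark 2.** At a tame minimizer satisfying (3), there is also a one-step estimate. If $T\ge200\sqrt{M/m}$, then (16) gives
$$\mathbb E\,\psi(S_T(x))-\psi(\hat x)\le\tfrac14\,[\psi(x)-\psi(\hat x)]$$
for every $x$ in a neighborhood of $\hat x$, which may depend on $T$. The expected cost is $2T$ subproblems.

## 4 Minimization of the Maximum Eigenvalue of a Symmetric Matrix

We first show that (9) can be met using only maximizations of the form (5). In case (2), such a maximization is the computation of a top eigenpair of $Q(u)+Q'(u)(v-u)$. As in [15], we work with the dual of the subproblem.

Let $\mathcal C\subset\mathbb R^{1+n}$ be the convex hull of the points
$$\big(\phi(u_j,y)+\langle\nabla_x\phi(u_j,y),c-u_j\rangle,\ \nabla_x\phi(u_j,y)\big),\qquad y\in Y,$$
and let $q(\xi^0,\xi)=\xi^0-\|\xi\|^2/(2\delta)$. By the minimax theorem, $\max_{\mathcal C}q=\min F_j$, and a maximizer $(\xi^0,\xi)$ of $q$ yields the minimizer $c-\xi/\delta$ of $F_j$.

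**Frank–Wolfe Procedure** (computes $u_{j+1}$)

**Data.** $(\xi^0,\xi)\in\mathcal C$.

**Step 1.** *Set $v=c-\xi/\delta$, and find a $y$ attaining the maximum in $\tilde\psi(u_j;v)$.*

**Step 2.** *If $F_j(v)-q(\xi^0,\xi)\le\frac M29^{-j}\|u_1-c\|^2$, return $v$. When $j=0$, use $v$ for $u_1$ in this test.*

**Step 3.** *Replace $(\xi^0,\xi)$ by a maximizer of $q$ on the segment joining it to the point of $\mathcal C$ indexed by $y$. Return to* **Step 1**.

**Theorem 4.** *If $c$ is not stationary, then for each $j$ the procedure stops after finitely many steps at a point satisfying (9).*

**Proof.** The stopping test implies (9), because $q\le\min F_j$ on $\mathcal C$.

Suppose that the procedure does not stop. The Frank–Wolfe values converge to the maximum of a concave quadratic over a compact convex set [11]. Since $q$ is strongly concave in $\xi$, the points $v$ converge to the minimizer $v^*$ of $F_j$. Hence the left side of the test tends to zero.

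For $j=0$, the right side tends to $\frac M2\|v^*-c\|^2$. This is positive: by (6), $F_0$ and $\psi$ have the same directional derivatives at $c$, and $c$ is not stationary. For $j\ge1$, the right side is a positive constant by Lemma 1(a). In both cases the test is eventually passed, a contradiction. □

As in [15], the procedure may fail to stop if it is called at an exactly stationary point $c$. Section 2 treats that case by convention.

Now consider (2), with $Q\in C^2$ and $\|Q''(x)[h,h]\|\le M_0\|h\|^2$ for all $x,h$, where $M_0>0$ and matrices carry the operator norm. Then Assumption 1 holds with any $M\ge M_0$.

Every local minimizer $\hat x$ is tame. Indeed, let $Q_0$ be the second-order Taylor polynomial of $Q$ at $\hat x$. Then $\psi_0=\lambda_{\max}(Q_0(\cdot))$ is semialgebraic, and
$$|\psi(x)-\psi_0(x)|\le\|Q(x)-Q_0(x)\|=o(\|x-\hat x\|^2).$$
Thus Theorem 3 applies with no condition on eigenvalue multiplicities or multipliers.

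Theorem 4 gives no uniform bound on the number of eigenpairs per subproblem. When $Q$ is large, we can obtain one by compressing the model. Suppose that $\|Q'(x)h\|\le G\|h\|$ for all $x,h$, and choose any $\Delta>0$. Let the columns of $V$ be an orthonormal basis of the eigenvectors of $Q(u)$ whose eigenvalues exceed $\psi(u)-\Delta$, and put

$$\tilde\psi_\Delta(u;v)=\lambda_{\max}\big(V^T[Q(u)+Q'(u)(v-u)]V\big). \tag{27}$$

The following estimate is of the type used in [3].

**Lemma 5.** $0\le\tilde\psi(u;v)-\tilde\psi_\Delta(u;v)\le8G^2\|v-u\|^2/\Delta$.

**Proof.** The first inequality is clear. Let $H=Q'(u)(v-u)$, $h=\|H\|$ and $t=\tilde\psi_\Delta(u;v)$. Then $\psi(u)\le t+h$.

If $h>\Delta/4$, then $\tilde\psi(u;v)\le t+2h\le t+8h^2/\Delta$.

If $h\le\Delta/4$, let $y$ be a unit vector and let $w$ be its component orthogonal to the range of $V$. Since that range is invariant under $Q(u)$,
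$$\begin{aligned}
\langle y,(Q(u)+H)y\rangle&\le t(1-\|w\|^2)+2h\|w\|+(\psi(u)-\Delta+h)\|w\|^2\\
&\le t+2h\|w\|-\tfrac\Delta2\|w\|^2\le t+2h^2/\Delta.
\end{aligned}$$
In both cases the claim follows from $h\le G\|v-u\|$. □

**Corollary 1.** *Under the above bounds on $Q'$ and $Q''$, run Algorithm 1 with the model (27) and $M=M_0+16G^2/\Delta$. Almost surely, the following holds. Suppose that the iterates accumulate at a local minimizer $\hat x$ near which (3) or (4) holds, and let $r$ be the number of eigenvalues of $Q(\hat x)$ that are at least $\psi(\hat x)-\Delta$, counted with multiplicity. Then, for all sufficiently small $\epsilon$, accuracy $\epsilon$ is reached with*

$$O\Big(r\sqrt{1+\frac{M_0+G^2/\Delta}m}\;\log\frac1\epsilon\Big) \tag{28}$$

*eigenpairs of full-size matrices. The implied constant is absolute.*

**Proof.** By Lemma 5, the model (27) satisfies (6), which is the only property of the model used in Sections 2 and 3. It has the form (5) with a smaller index set, so Theorem 4 also applies, and the Frank–Wolfe steps involve only the compressed matrices.

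By (24) and Lemmas 1 and 2, all points at which models are formed converge to $\hat x$. Eventually, therefore, forming $V$ takes at most $r+1$ eigenpairs. Each iteration also needs at most two values of $\psi$. Now (28) follows from (19). □

## 5 An Example

For $0\le\sigma<1/2$, let

$$Q(x)=\begin{pmatrix}\sigma(x_1^2-x_2^2)&2x_1x_2\\2x_1x_2&-\sigma(x_1^2-x_2^2)\end{pmatrix},\qquad
\psi(x)=\sqrt{\sigma^2(x_1^2-x_2^2)^2+4x_1^2x_2^2}. \tag{29}$$

Assumption 1 holds with $M=2$. Every Hessian $\phi_{xx}$ has trace zero, so no convex combination of these Hessians is positive definite. The cost is nonconvex in every neighborhood of the origin, since $\psi(t,0)=\psi(0,t)=\sigma t^2$, while $\psi(t/2,t/2)=t^2/2$.

If $\sigma>0$, then (3) holds at the origin with $m=2\sigma$. The factor multiplying $\log(1/\epsilon)$ in (19) is of order $\sigma^{-1/2}$.

If $\sigma=0$, then $\psi(x)=2|x_1x_2|$ satisfies (4) with $m=2$. Its minimizers form two crossing lines, which cannot happen for a $C^2$ cost satisfying (4) [17].

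This case also shows that Lemma 3 is not uniform in the minimizer. For $t>0$, take $\hat x=(t,0)$ and $x=(t/4,t)$, so that $\|x-\hat x\|=5t/4$. With $\delta=100$ we find $p(x)=(0.23\,t,\ 0.995\,t)/0.9996$, and hence
$$\langle\nabla\Psi(x),x-\hat x\rangle<-t^2.$$
The neighborhood in which the error term in (15) is small therefore shrinks to nothing as $\hat x$ approaches the crossing. Theorem 3 nevertheless applies at every minimizer.

## 6 Conclusion

At tame local minimizers, strong convexity of every $\phi(\cdot,y)$ can be replaced by quadratic growth or the Polyak–Łojasiewicz inequality for $\psi$ alone. At the same time, the asymptotic number of subproblems per digit of accuracy falls from order $M/m$ to order $\sqrt{1+M/m}$. For the maximum eigenvalue of a $C^2$ matrix function, tameness is no restriction.

Unlike the estimate in [15], ours holds almost surely and only for sufficiently small $\epsilon$. We have not bounded the length of the initial phase, and we have made no attempt to reduce the constant $C$. We do not know whether a deterministic algorithm can attain (19) under the same hypotheses.
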